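# A Short Proof of the Generic Convergence Rate of Stochastic Nesterov's Accelerated Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the generic convergence rate of Stochastic Nesterov's Accelerated Gradient (SNAG) stated in [1, Theorem 3.12]. When the extrapolated point is kept on both sides of its defining equation, the descent inequality follows from a chain of three inequalities. No square is expanded and no recurrence for the momentum is solved. The printed statement omits two side conditions. We show by examples that neither can be dropped, and we prove a bound that is valid for every comparison point.

**2010 Mathematics Subject Classification:** Primary 90C25; Secondary 90C15, 65K05. **Keywords:** Nesterov's acceleration, proximal gradient, stochastic gradient, relative error.

## 1 Introduction

How much algebra does the convergence rate of SNAG require? The main result of [1] is its Theorem 3.12. After reindexing the sum, it reads

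$$
\mathbb E\Phi_k\le\Big(\prod_{i=1}^k\lambda_i\Big)\mathbb E\Phi_0+\sum_{j=0}^k\Big(\prod_{i=j+1}^k\lambda_i\Big)\mathbb ER_j. \tag{1.1}
$$

Here $\Phi_k$ is a potential measured from a comparison point $\bar x$, $R_k$ is a residual caused by the relative gradient error $\epsilon_k$, and $\lambda_k$ is an explicit factor. All three are defined in Section 3.

The proof in [1] applies a proximal gradient inequality at a convex combination $z_k$ of $\bar x$ and the previous iterate. It then applies Jensen's inequality for strongly convex functions. This leaves a quadratic form, which is expanded and regrouped using three auxiliary identities. Beck [2, Theorem 10.42] and Chambolle and Pock [3] follow the same plan for exact gradients.

The closest recent result that we know is due to Li and Wang [5, Lemma 3.10]. It treats exact gradients with more general parameters. Its proof uses the proximal gradient inequality twice, a norm identity twice, and a separate splitting lemma, and then collects coefficients. The concise proof of Liu [7, Theorem 8], for exact gradients, a smooth objective and constant momentum, also expands the potential and cancels cross terms.

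**In our proof this quadratic form never appears.** We write $z_k-y_k$, where $y_k$ is the extrapolated point, as a nonnegative combination of $\bar x-v_{k-1}$ and $\bar x-y_k$. Convexity of the squared norm gives two terms. The first belongs to the previous potential, and the second is exactly what strong convexity supplies at $\bar x$.

The tools are classical. The scheme and its potential go back to Nesterov [8]. Applying convexity to the linearized objective is the approach of Tseng [10], and for $\mu=0$ our chain is the familiar one. Ghadimi and Lan [4] use convexity of the squared norm with two centers. They apply it at the new auxiliary iterate, for a different method whose proximal step is taken in the auxiliary variable; see also Lin, Lu and Xiao [6]. Carrying the gradient error as an inner product is standard, as in Schmidt, Le Roux and Bach [9]. Our contribution is to apply the two-center estimate at the comparison point of SNAG, where it replaces all the coefficient identities of [1].

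**The statement in [1] needs a correction.** It asserts (1.1) for every $\bar x$ and places no upper bound on $\epsilon_k$. In that generality it is false, as Section 4 shows. The step of its proof that factors out a maximum tacitly requires $\epsilon_{k-1}<L$ and, when that maximum exceeds $1$, a nonnegative objective gap. Theorem 3.5 below assumes only the first condition and holds for every $\bar x$ in the domain. It gives (1.1), with the same constants, whenever the second condition holds in expectation. In particular, it gives (1.1) at every minimizer.

## 2 Preparations

The norm is Euclidean and an empty product equals $1$. In a proof, a letter such as (a) marks a claim that is stated first and verified last. A circled number marks a step that is explained below its display.

### 2.1 Basic definitions

**Assumption 2.1.** *Let $F=f+g$, where $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is differentiable. For some $L>\mu\ge0$ and all $u,y\in\mathbb R^n$,*

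$$
\frac\mu2\|u-y\|^2\le f(u)-f(y)-\langle\nabla f(y),u-y\rangle\le\frac L2\|u-y\|^2 .
$$

This assumption holds throughout, and we write $q:=\mu/L$.

**Definition 2.2** (linearized objective)**.** *For $y\in\mathbb R^n$, define the convex function*

$$
\ell_y(u):=g(u)+f(y)+\langle\nabla f(y),u-y\rangle .
$$

### 2.2 Two standard inequalities

In terms of $\ell_y$, Assumption 2.1 gives

$$
\ell_y(u)+\frac\mu2\|u-y\|^2\le F(u)\le\ell_y(u)+\frac L2\|u-y\|^2. \tag{2.1}
$$

**Lemma 2.3** (growth at a minimizer)**.** *If $x$ minimizes a proper $L$-strongly convex function $h$, then $h(x)+\frac L2\|z-x\|^2\le h(z)$ for all $z$.*

*Proof.* For $t\in(0,1)$,

$$
h(x)\le h((1-t)x+tz)\le(1-t)h(x)+th(z)-\frac{Lt(1-t)}2\|z-x\|^2.
$$

Subtract $(1-t)h(x)$, divide by $t$, and let $t\downarrow0$. □

## 3 The stochastic accelerated proximal gradient algorithm

**Definition 3.1** (SNAG)**.** *Fix $v_{-1}=x_{-1}\in\mathbb R^n$ and $\alpha_0=1$. For $k\ge1$, fix numbers $\alpha_k\in(0,1)$ with $\alpha_k\ge q$. For $k\ge0$, the iterates are determined by*

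$$
\begin{aligned}
y_k&=(1-\alpha_k)x_{k-1}+(\alpha_k-q)v_{k-1}+qy_k, &&(3.1)\\
x_k&=\operatorname*{argmin}_u\Big\{g(u)+\langle\tilde\nabla f(y_k),u-y_k\rangle+\frac L2\|u-y_k\|^2\Big\}, &&(3.2)\\
v_k&=x_{k-1}+\alpha_k^{-1}(x_k-x_{k-1}), &&(3.3)
\end{aligned}
$$

*where the random vector $\tilde\nabla f(y_k)$ is a possibly biased estimate of $\nabla f(y_k)$.*

**Remark 3.2.** Equation (3.1) determines $y_k$ because $q<1$. In [1, Definition 3.4], $y_k$ is given by $(1+\tau_k)y_k=v_{k-1}+\tau_kx_{k-1}$ with $\tau_k=(1-\alpha_k)/(\alpha_k-q)$. Multiplying by $\alpha_k-q$ gives (3.1), so the algorithm is the same.

Let $\mathbb E_k$ denote expectation conditioned on the estimates of index less than $k$, with $\mathbb E_0=\mathbb E$. As is implicit in [1], we take $\|x_k\|^2$ and $F(x_k)$ to be integrable for $k\geq 0$. The next assumption is the error model of [1, Definition 3.2], with equality relaxed to an inequality.

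**Assumption 3.3** (relative error)**.** *Fix $\bar x\in\operatorname{dom}F$ and put*

$$
z_k:=(1-\alpha_k)x_{k-1}+\alpha_k\bar x,\qquad w_k:=\nabla f(y_k)-\tilde\nabla f(y_k).
$$

*There are deterministic numbers $\epsilon_k\ge0$ such that, for all $k\ge0$,*

$$
\mathbb E_k\big[\|w_k\|\,\|z_k-x_k\|\big]\le\epsilon_k\,\mathbb E_k\big[\|y_k-x_k\|\,\|z_k-x_k\|\big]. \tag{3.4}
$$

Nothing is lost by taking $\bar x\in\operatorname{dom}F$, since otherwise both sides of (1.1) equal $-\infty$. The gap, the potential and the residual are

$$
\Delta_k:=F(x_k)-F(\bar x),\qquad
\Phi_k:=\Delta_k+\frac{\alpha_k^2(L-\epsilon_k)}2\|\bar x-v_k\|^2,\qquad
R_k:=\frac{\epsilon_k}2\|y_k-x_k\|^2 .
$$

### 3.1 Deriving the convergence results

The first theorem is [1, Theorem 3.11], including its case $k=0$. Terms with the factor $1-\alpha_0$ are read as zero.

**Theorem 3.4** (descent inequality)**.** *Let the SNAG iterates satisfy Assumption 3.3. Then, for all $k\ge0$,*

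$$
\mathbb E_k\Phi_k\le(1-\alpha_k)\Delta_{k-1}+\frac{L\alpha_k(\alpha_k-q)}2\|\bar x-v_{k-1}\|^2+\mathbb E_kR_k .
$$

*Proof.* Drop the index $k$ from $\alpha_k,y_k,z_k,w_k$, and write $\ell=\ell_y$. We use one intermediate claim.

(a) $\|z-y\|^2\le\alpha q\|\bar x-y\|^2+\alpha(\alpha-q)\|\bar x-v_{k-1}\|^2$.

For every realization of the estimates,

$$
\begin{aligned}
&F(x_k)+\frac L2\|z-x_k\|^2+\langle w,z-x_k\rangle\\
&\quad\underset{①}{\le}\ell(z)+\frac L2\|z-y\|^2\\
&\quad\underset{②}{\le}(1-\alpha)\ell(x_{k-1})+\alpha\Big(\ell(\bar x)+\frac\mu2\|\bar x-y\|^2\Big)+\frac{L\alpha(\alpha-q)}2\|\bar x-v_{k-1}\|^2\\
&\quad\underset{③}{\le}(1-\alpha)F(x_{k-1})+\alpha F(\bar x)+\frac{L\alpha(\alpha-q)}2\|\bar x-v_{k-1}\|^2 .
\end{aligned}
$$

Step ① combines the upper bound in (2.1) with Lemma 2.3, since by (3.2) the point $x_k$ minimizes $u\mapsto\ell(u)-\langle w,u\rangle+\frac L2\|u-y\|^2$. Step ② uses convexity of $\ell$, claim (a), and $Lq=\mu$. Step ③ is the lower bound in (2.1).

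Subtract $F(\bar x)$ and apply $\mathbb E_k$. By Cauchy–Schwarz, (3.4) and $2st\le s^2+t^2$,

$$
-\mathbb E_k\langle w,z-x_k\rangle\le\frac{\epsilon_k}2\mathbb E_k\|z-x_k\|^2+\mathbb E_kR_k .
$$

The theorem follows, because $z-x_k=\alpha(\bar x-v_k)$ by (3.3).

**Proof of (a).** Subtracting (3.1) from the definition of $z$ gives

$$
z-y=q(\bar x-y)+(\alpha-q)(\bar x-v_{k-1}).
$$

The two weights are nonnegative and sum to $\alpha$. Divide by $\alpha$ and use convexity of $\|\cdot\|^2$. □

For $k\ge1$ and $\epsilon_{k-1}\ne L$, define

$$
\lambda_k:=\max\Big\{1-\alpha_k,\ \frac{L\alpha_k(\alpha_k-q)}{\alpha_{k-1}^2(L-\epsilon_{k-1})}\Big\}>0,
\qquad
\theta_k:=\lambda_k-(1-\alpha_k)\ge0 . \tag{3.5}
$$

This $\lambda_k$ is the factor $(1-\alpha_k)\max\{1,L\rho_{k-1}/(L-\epsilon_{k-1})\}$ of [1], with the definition $\rho_{k-1}=\alpha_k(\alpha_k-q)/((1-\alpha_k)\alpha_{k-1}^2)$ substituted.

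**Theorem 3.5** (generic convergence rate)**.** *Let the SNAG iterates satisfy Assumption 3.3, with any $\bar x\in\operatorname{dom}F$. Let $k\ge1$ and suppose that $\epsilon_0,\dots,\epsilon_{k-1}<L$. Then*

$$
\mathbb E\Phi_k\le\Big(\prod_{i=1}^k\lambda_i\Big)\mathbb E\Phi_0+\sum_{j=1}^k\Big(\prod_{i=j+1}^k\lambda_i\Big)\big(\mathbb ER_j-\theta_j\,\mathbb E\Delta_{j-1}\big). \tag{3.6}
$$

*In particular, (1.1) holds, even without its term $j=0$, provided that for each $j\in\{1,\dots,k\}$ at least one of the following is true:*

(i) *$\mathbb EF(x_{j-1})\ge F(\bar x)$, which is automatic when $\bar x$ minimizes $F$;*

(ii) *$\lambda_j=1-\alpha_j$.*

*Proof.* Let $1\le j\le k$. Since $\epsilon_{j-1}<L$, (3.5) gives $L\alpha_j(\alpha_j-q)\le\lambda_j\alpha_{j-1}^2(L-\epsilon_{j-1})$. Taking expectations in Theorem 3.4 therefore yields

$$
\mathbb E\Phi_j\le\lambda_j\,\mathbb E\Phi_{j-1}+\mathbb ER_j-\theta_j\,\mathbb E\Delta_{j-1}.
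$$

Divide by $\lambda_1\cdots\lambda_j$ and sum over $j$. The potentials telescope, which proves (3.6). Either of (i) and (ii) gives $\theta_j\mathbb E\Delta_{j-1}\ge0$. Since also $R_0\ge0$, (1.1) follows. □

### 3.2 Discussion of bounded errors

We next recover the linear rate with an additive term from [1, Proposition 3.13].

**Proposition 3.6** (linear convergence up to a residual)**.** *Let $\mu>0$ and $\alpha_k=\sqrt q$ for $k\ge1$. Let Assumption 3.3 hold with $\bar x$ the minimizer of $F$. Suppose that $\bar\epsilon:=\sup_k\epsilon_k<\sqrt{\mu L}$ and that $\mathbb ER_k\le\bar R$ for all $k$. Then, for all $k\ge1$,*

$$
\mathbb E\Phi_k\le\Lambda^k\,\mathbb E\Phi_0+\frac{\bar R}{1-\Lambda},
\qquad\text{where}\quad
\Lambda:=(1-\sqrt q)\frac L{L-\bar\epsilon}<1 .
$$

*Proof.* For $k\ge1$ we have $\alpha_k(\alpha_k-q)=q(1-\sqrt q)$ and $\alpha_{k-1}^2\ge q$. Hence $\lambda_k\le\Lambda=(L-\sqrt{\mu L})/(L-\bar\epsilon)<1$. Since $\Phi_0\ge0$, the claim follows from Theorem 3.5(i) by summing a geometric series. □

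## 4 The side conditions are mild, but neither can be dropped

Both examples are deterministic and satisfy the hypotheses printed in [1, Theorem 3.12]. They use

$$
n=1,\quad f(x)=x^2/2,\quad g=0,\quad \mu=1,\quad L=4,\quad \alpha_0=1,\quad\alpha_1=3/4 .
$$

### 4.1 The case of exact gradients

Take $x_{-1}=v_{-1}=0$, exact gradients, and $\bar x=1$. All iterates, errors and residuals vanish. We find

$$
\Phi_0=\tfrac32,\qquad\Phi_1=\tfrac58,\qquad\lambda_1=\tfrac38 .
$$

At $k=1$, inequality (1.1) would say $\frac58\le\frac9{16}$. So it fails for a general comparison point, even without gradient error.

Here $\theta_1=\frac18$ and $\Delta_0=-\frac12$. The correction in (3.6) is therefore $\frac1{16}$, and (3.6) holds with equality.

### 4.2 The case of a large error

Take the minimizer $\bar x=0$ and start from $x_{-1}=v_{-1}=1$, so that $y_0=1$. Let $\tilde\nabla f(y_0)=-4$. Then $x_0=v_0=2$ and $w_0=5$, and (3.4) is an equality with $\epsilon_0=5>L$. This gives

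$$
\Phi_0=0,\qquad R_0=\tfrac52,\qquad\lambda_1=\tfrac14 .
$$

Use the exact gradient at $y_1=2$. Then $x_1=\frac32$ and $\epsilon_1=R_1=0$. At $k=1$, the right side of (1.1) equals $\frac58$, whereas $\Phi_1\ge F(x_1)=\frac98$. So the condition $\epsilon_j<L$ cannot be omitted, even at the minimizer.
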